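# PRIMAL OPTIMISM FROM A SINGLE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding a running average of hints $v_t$ to a parameter-free online learner gives regret of order $\sqrt{\sum_t\|g_t\|^2\|v_t-\mathring u\|^2}$, up to logarithmic terms. This is the main theorem of *Primal Optimism in Online Optimization*. We prove it, for the same algorithm and hypotheses, by summing one identity and completing a square. The printed inequality drops a logarithmic factor and an averaging bar. We show by example that both must be restored, and our bound is at least as tight as the corrected one.

## 1 BACKGROUND AND GOALS

In online linear optimization, a learner picks $z_t$ from a convex set $W$ and is then shown a vector $g_t$. Its regret against $\mathring u\in W$ is

$$R_T(\mathring u)=\sum_{t=1}^T\langle g_t,z_t-\mathring u\rangle .$$

Parameter-free algorithms have small regret when their starting point is a good guess for $\mathring u$. The paper *Primal Optimism in Online Optimization*, which we call PO, shows that this guess can be revised in every round. Suppose that $W$ has diameter $D$ and $\|g_t\|\le G$. For arbitrary hints $v_t\in W$, its reduction achieves

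$$R_T(\mathring u)\le\tilde O\left(DG+\sqrt{\sum_{t=1}^T\|g_t\|^2\|v_t-\mathring u\|^2}\right).\tag{1}$$

The closest earlier work is Cutkosky & Orabona (2018, Section 6), who treat $v_t=z_t$ with the averaging idea of Cutkosky & Boahen (2017). That special case can also be handled by a grid of learning rates (van Erven & Koolen, 2016; Wang et al., 2020), or by one learner on a lifted cone (Asgari, 2026; Yang et al., 2026). The grid and cone methods are different algorithms, and their guarantees do not cover the reduction in PO. For that reduction with arbitrary hints, the proof in PO is the only earlier one we know.

### 1.1 Our Goal: A Direct Proof

The proof in PO splits the sum in (1) into a bias and a variance. To reach the variance, it sums by parts, tunes a comparator radius for each round, applies Cauchy–Schwarz to the movement of the average, and imports a regret bound for Follow-the-Regularized-Leader (FTRL). It then recombines the two parts.

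We keep the sum whole and track one quadratic potential, whose increments can be computed exactly. This removes the split and recombination, the varying radii, the estimate of total movement, and the FTRL bound. The proof uses no outside result.

### 1.2 Two Corrections to the Statement

Theorem 2 of PO is false as printed, because of two slips.

1. The second inequality in display (7) of PO loses a factor $\sqrt{\log(\alpha_{0:T}/\alpha_0)}$ from the leading term.
2. The statement has the last hint $v_T$ where display (6) of PO produces the average $\overline v_T$.

We prove the statement with these two repairs, which leave (1) unchanged. Each repair is necessary. For a suitable base algorithm, we also recover the sharper rate that the printed statement would have given.

### 1.3 Paper Organization

Section 2 motivates the quantity we track. Section 3 explains the idea and handles the constraint. Section 4 proves the theorem, and Section 5 records two further consequences of the argument. Appendix A justifies the corrections and Appendix B proves the sharper rate. The main proof needs neither appendix.

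### 1.4 Setting and Notation

Let $W$ be a closed convex subset of a Euclidean space $H$, with diameter $0<D<\infty$. The gradients satisfy $\|g_t\|\le G$. The hint $v_t\in W$ is needed only before round $t+1$. All arguments are deterministic, so gradients and hints may be chosen adaptively.

We write $a_{i:j}=\sum_{t=i}^j a_t$, with empty sums equal to zero, and $[x]_+=\max(x,0)$. The notation $\tilde O$ suppresses logarithmic factors.

A base algorithm $\mathcal A$ outputs $\hat z_t\in H$, receives $\hat g_t$, and has regret $R^{\mathcal A}_t(u)=\sum_{i=1}^t\langle\hat g_i,\hat z_i-u\rangle$. Given $\alpha_0>0$ and $v_0\in W$, define

$$\alpha_t=\|\hat g_t\|^2,\qquad p_t=\frac{\alpha_t}{\alpha_{0:t}}\qquad(t\ge1),$$

$$\overline v_t=\frac{\sum_{i=0}^t\alpha_iv_i}{\alpha_{0:t}}\in W,\qquad V=\sum_{t=0}^T\alpha_t\|v_t-\mathring u\|^2,\qquad L=\log\frac{\alpha_{0:T}}{\alpha_0}.$$

Since $p_t\le-\log(1-p_t)=\log(\alpha_{0:t}/\alpha_{0:t-1})$, we have $p_{1:T}\le L$.

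## 2 APPLICATION: ADAPTIVITY TO STRONG CONVEXITY

PO applies (1) to $\mu$-strongly convex objectives through the online-to-batch conversion of Defazio et al. (2024). The hints are the points at which gradients are queried, and strong convexity supplies a negative quadratic term. What the application needs from (1) is

$$R_T(\mathring u)-\frac\mu2\sum_{t=1}^T\|v_t-\mathring u\|^2\le\tilde O\left(DG+\frac{G^2}{\mu}\right).$$

This suggests bounding $R_T(\mathring u)-\eta V$ for every $\eta>0$ and taking the square root only at the end. Penalized regrets of this kind are familiar from van Erven & Koolen (2016) and Wang et al. (2020). Here $\eta$ appears only in the analysis.

## 3 SKETCH OF APPROACH

### 3.1 Intuition for the Potential

Moving the average toward a new hint costs an amount linear in their distance. The same move earns a credit in $\eta V$ that is quadratic in their distance. The function

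$$f_t(x)=\langle\hat g_{1:t},x\rangle-\eta\,\alpha_{0:t}\|x\|^2\tag{2}$$

records both: the net cost of the move is exactly $p_tf_{t-1}(\overline v_{t-1}-v_t)$. The weights $p_t$ sum to at most $L$, so it suffices to bound a concave quadratic.

The linear part of this calculation is the summation by parts used in PO. The quadratic part is the running-variance update of Welford (1962) and West (1979). The simplification comes from combining them in one function, so that each round pays for itself. We also reuse, and prove below, the observation that $\hat g_{1:t}$ can be bounded by testing $\mathcal A$ against a distant comparator (PO, Theorem 3; see also Cutkosky & Orabona, 2018).

### 3.2 Enforcing the Constraint

The algorithm stays in $W$ by the method of Cutkosky (2020). Set

$$z_t=\Pi_W(\hat z_t+\overline v_{t-1}),\qquad n_t=\hat z_t+\overline v_{t-1}-z_t,\qquad\hat g_t=g_t+\lambda_tn_t,\tag{3}$$

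where $\lambda_t=[-\langle g_t,n_t\rangle]_+/\|n_t\|^2$, and $\lambda_t=0$ if $n_t=0$.

The vector $\hat g_t$ is either $g_t$ or its orthogonal projection onto $n_t^\perp$, so $\|\hat g_t\|\le\|g_t\|$. Also $\langle\hat g_t,n_t\rangle=[\langle g_t,n_t\rangle]_+\ge0$. For every $u\in W$ we have $\langle n_t,z_t-u\rangle\ge0$, because $z_t$ is a projection onto $W$. Hence

$$\langle g_t,z_t-u\rangle\le\langle\hat g_t,z_t-u\rangle\le\langle\hat g_t,\hat z_t+\overline v_{t-1}-u\rangle.\tag{4}$$

Taking $u=z_t$ gives

$$\langle\hat g_t,\hat z_t\rangle\ge-D\|\hat g_t\|.\tag{5}$$

## 4 ALGORITHM AND ANALYSIS

Algorithm 1 is the algorithm of PO. We give the guarantee (1) first, followed by the general theorem.

---

**Algorithm 1** Primal Optimism

**Input:** base algorithm $\mathcal A$, weight $\alpha_0>0$, hint $v_0\in W$. Set $\overline v_0=v_0$.

**For** $t=1,\dots,T$:

1. Get $\hat z_t$ from $\mathcal A$ and play $z_t=\Pi_W(\hat z_t+\overline v_{t-1})$.
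2. Receive $g_t$, form $\hat g_t$ by (3), and pass $\hat g_t$ to $\mathcal A$.
3. Receive $v_t$ and set $\overline v_t=(1-p_t)\overline v_{t-1}+p_tv_t$.

---

**Corollary 1.** *If $\alpha_0=G^2$ and $\mathcal A$ satisfies the hypothesis of Theorem 2 with $\epsilon=\tilde O(DG)$, $\psi=\tilde O(G)$ and $\phi=\tilde O(1)$, then Algorithm 1 achieves (1).*

*Proof.* Substitute $L\le\log(1+T)$, $r\le D$ and $\|\hat g_t\|\le\|g_t\|$ into (6) below. $\square$

**Theorem 2.** *Suppose that for all $t\le T$ and $u\in H$,*

$$R_t^{\mathcal A}(u)\le\epsilon+\|u\|\psi_t(\|u\|)+\|u\|\phi_t(\|u\|)\sqrt{\alpha_{0:t}},$$

*where $\epsilon>0$ and $\psi_t(x),\phi_t(x)\ge0$ are nondecreasing in $t$ and $x$. For $\mathring u\in W$, put*

$$K=D+2D\sqrt T,\quad\psi=\psi_T(K),\quad\phi=\phi_T(K),\quad r=\|\overline v_T-\mathring u\|,\quad\hat G=\max_t\|\hat g_t\|.$$

*Then Algorithm 1 satisfies $\|\hat g_t\|\le\|g_t\|$ for all $t$, and*

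$$R_T(\mathring u)\le\epsilon+r\psi_T(r)+(\epsilon+D\psi+D\hat G)L+\sqrt{\big(\phi^2+(1+\phi)^2L\big)V}.\tag{6}$$

*In particular, with $\kappa=\max(1,\sqrt L)$,*

$$R_T(\mathring u)\le\epsilon+r\psi_T(r)+(\epsilon+D\psi)L+(1+\phi)D\sqrt{L(\alpha_0+\hat G^2L)}+\kappa(1+2\phi)\sqrt V.\tag{7}$$

The inequality printed in PO is (7) with $1$ in place of $\kappa$ and $\|v_T-\mathring u\|$ in place of $r$.

*Proof.* Section 3.2 showed that $\|\hat g_t\|\le\|g_t\|$. Fix $\eta>0$ and define $f_t$ by (2).

**The identity.** Let $w_t=\overline v_t-\mathring u$ and $x_t=\overline v_{t-1}-v_t$. Both have norm at most $D$, and the averaging step gives

$$w_{t-1}=w_t+p_tx_t,\qquad v_t-\mathring u=w_t-(1-p_t)x_t.$$

We claim that

$$\boxed{\ \langle\hat g_t,w_t\rangle-\eta\alpha_t\|v_t-\mathring u\|^2=f_t(w_t)-f_{t-1}(w_{t-1})+p_tf_{t-1}(x_t).\ }\tag{8}$$

The terms without $\eta$ agree because $w_{t-1}-p_tx_t=w_t$. The terms with $\eta$ agree because

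$$\alpha_{0:t-1}\|w_t+p_tx_t\|^2+\alpha_t\|w_t-(1-p_t)x_t\|^2=\alpha_{0:t}\|w_t\|^2+p_t\alpha_{0:t-1}\|x_t\|^2,$$

which follows by expanding and using $p_t\alpha_{0:t-1}=(1-p_t)\alpha_t$.

By (4), the regret in round $t$ is at most $\langle\hat g_t,\hat z_t+w_t+p_tx_t\rangle$. Sum over $t$, using (8) and $f_0(w_0)=-\eta\alpha_0\|v_0-\mathring u\|^2$:

$$R_T(\mathring u)-\eta V\le\Big[R_T^{\mathcal A}(0)+f_T(w_T)\Big]+\sum_{t=1}^Tp_t\Big[f_{t-1}(x_t)+\langle\hat g_t,x_t\rangle\Big].\tag{9}$$

**Completing the square.** We use $bs-\eta s^2\le b^2/(4\eta)$ on both brackets. The first equals $R_T^{\mathcal A}(-w_T)-\eta\alpha_{0:T}r^2$. By the hypothesis, it is at most $\epsilon+r\psi_T(r)+\phi^2/(4\eta)$.

For the second, (5) and $\sum_{i\le t}\|\hat g_i\|\le\sqrt{T\alpha_{0:t}}$ give

$$K\|\hat g_{1:t}\|-D\sqrt{T\alpha_{0:t}}\le\max_{\|u\|=K}R_t^{\mathcal A}(u)\le\epsilon+K\psi+K\phi\sqrt{\alpha_{0:t}}.$$

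Dividing by $K\ge D\sqrt T$, we obtain

$$\|\hat g_{1:t}\|\le\epsilon/D+\psi+(1+\phi)\sqrt{\alpha_{0:t}}\qquad(0\le t\le T).\tag{10}$$

Since $\|x_t\|\le D$, the second bracket is therefore at most $\epsilon+D\psi+D\hat G+(1+\phi)^2/(4\eta)$. With $p_{1:T}\le L$, inequality (9) becomes

$$R_T(\mathring u)\le\epsilon+r\psi_T(r)+(\epsilon+D\psi+D\hat G)L+\eta V+\frac{\phi^2+(1+\phi)^2L}{4\eta}.$$

The infimum over $\eta>0$ is (6). Finally, (7) follows from $\hat GL\le\sqrt{L(\alpha_0+\hat G^2L)}$ and $\sqrt{\phi^2+(1+\phi)^2L}\le\kappa(1+2\phi)$. $\square$

## 5 DISCUSSION AND CONNECTIONS WITH BETTING

Inequality (9) holds for every base algorithm, and other ways of bounding its brackets give other guarantees.

First, the additive terms can be absorbed into the leading one. Let $c=1+\phi+(\epsilon/D+\psi+G)/\sqrt{\alpha_0}$. Then (10) gives $\|\hat g_{1:t}\|+G\le c\sqrt{\alpha_{0:t}}$. The two brackets in (9) are thus at most $\epsilon+c^2/(4\eta)$ and $c^2/(4\eta)$, and so

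$$R_T(\mathring u)\le\epsilon+c\sqrt{(1+L)V}.$$

In the setting of Corollary 1, $c=\tilde O(1)$. This gives the form $\tilde O(\sqrt V)$ of Corollary 1 in PO, with the base algorithm's own $\epsilon$ as the only additive term.

Second, a typical parameter-free learner has $\psi=O(G\log T)$ and $\phi=O(\sqrt{\log T})$ when $\epsilon=DG$. With $\alpha_0=G^2$, Theorem 2 then has leading term $\sqrt V\log T$, whereas the printed statement would have given

$$R_T(\mathring u)=O\left(\sqrt{V\log T}+DG\log^2T\right).\tag{11}$$

The extra factor arises because we bound every bracket in (9) by its worst case. A betting algorithm with reduced stakes controls their weighted sum directly. Appendix B shows that Algorithm 1 attains (11) with this base algorithm.

## REFERENCES

*Primal Optimism in Online Optimization.* Manuscript. Cited as PO.

K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.

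A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.

A. Cutkosky and K. Boahen. Stochastic and adversarial online learning without hyperparameters. *NeurIPS*, 2017.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled, and A. Cutkosky. The road less scheduled. *NeurIPS*, 2024.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.

T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

G. Wang, S. Lu, and L. Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. *UAI*, PMLR 115, 2020.

B. P. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 4(3), 1962.

D. H. D. West. Updating mean and variance estimates: An improved method. *Communications of the ACM*, 22(9), 1979.

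W. Yang, M. Schliserman, P. Zhao, T. Koren, and L. Zhang. Revisiting universal online convex optimization. arXiv:2612.49342, 2026.

## A THE CORRECTIONS ARE NECESSARY

**Proposition 3.** *Under the hypothesis of Theorem 2:*

*(a) There are instances with $L\to\infty$ on which (7) requires $\kappa=\Omega(\sqrt L)$, whether $r$ is $\|\overline v_T-\mathring u\|$ or $\|v_T-\mathring u\|$.*

*(b) With $r$ replaced by $\|v_T-\mathring u\|$, inequality (7) can fail even for $\kappa=\max(1,\sqrt L)$.*

*Proof.* In both parts take $H=\mathbb R$, $W=[0,1]$, $G=1$ and $\mathring u=0$.

(a) For a large integer $m$, let $N=m^4$, $T=m^5$ and $\alpha_0=1$. The base algorithm outputs $0$ up to and including the first round $\tau$ with $|\hat g_{1:\tau}|>\sqrt{N\alpha_{0:\tau}}$. It then runs gradient descent from $0$ with step size $T^{-1/4}$.

For any gradients bounded by $1$ and any $t\le T$, the first phase contributes at most $|u|(1+\sqrt{N\alpha_{0:t}})$ to $R_t^{\mathcal A}(u)$. The second contributes at most $(T^{1/4}u^2+T^{3/4})/2$. So the hypothesis holds with

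$$\epsilon=T^{3/4},\qquad\psi_t(x)=1+T^{1/4}x,\qquad\phi_t(x)=\sqrt N.$$

Let $s_t=\min(t,\sqrt{Nt})$ and $v_t=s_{t+1}-s_t\in[0,1]$. Choose $g_t=1$ if $g_{1:t-1}+1\le s_t$, and $g_t=-1$ otherwise. By induction, $e_t=g_{1:t}-s_t$ lies in $(-2,0]$, so $|g_{1:t}|\le\sqrt{Nt}$. The base algorithm therefore always outputs $0$. It follows that $\hat g_t=g_t$ and $z_t=\overline v_{t-1}=s_t/t$.

The sequence $z_t$ is nonnegative and nonincreasing, with $z_1=1$. Summation by parts gives $\sum_t(e_t-e_{t-1})z_t\ge-2$, and hence

$$R_T(0)\ge\sum_{t=1}^T(s_t-s_{t-1})z_t-2\ge\sum_{t=N+1}^T\frac N{2t}-2=\Omega(N\log m).$$

On the other hand, $L=\Theta(\log m)$, $\psi=O(T^{3/4})$, and

$$V\le N+\sum_{t=N}^T\frac N{4t}=O(N\log m).$$

The last term of (7) is $O(\kappa N\sqrt{\log m})$. For any $r\le1$, the other terms total $O(m^{15/4}\log m)=o(N)$. Thus (7) forces $\kappa=\Omega(\sqrt{\log m})$.

(b) Let $\mathcal A$ always output $0$. The hypothesis holds with $\epsilon=1$, $\psi_t(x)=t$ and $\phi_t(x)=0$. Take $\alpha_0=T^{4/3}$, $g_t=1$ for all $t$, $v_t=1$ for $t<T$, and $v_T=0$. Then $R_T(0)=T$, while $L\le T^{-1/3}$ and $V\le2T^{4/3}$. With $r$ replaced by $|v_T-\mathring u|=0$, the right side of (7) is $O(T^{2/3})$. $\square$

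The examples also survive stricter readings of the hypothesis. To cover $t>T$ in (a), output $0$ after round $T$ and add $[t-T]_+$ to $\psi_t$. To make $\psi_t$ and $\phi_t$ strictly increasing, add $1-1/(1+t+x)$ to each. Neither change affects the orders above.

## B RECOVERING THE PRINTED RATE

Divide the gradients by $G$, so that $G=1$, and take $\alpha_0=1$. Starting from wealth $M_0=D$, define a base algorithm by

$$y_t=\frac{\hat g_{1:t}}{\max(4\alpha_{0:t},\,2\|\hat g_{1:t}\|)},\qquad\hat z_t=-M_{t-1}y_{t-1},\qquad M_t=M_{t-1}-\langle\hat g_t,\hat z_t\rangle.$$

This is coin betting in the style of Orabona & Pál (2016) and Cutkosky & Orabona (2018), with stakes reduced as in fractional Kelly betting.

**Proposition 4.** *With this base algorithm, Algorithm 1 guarantees, in the original units,*

$$R_T(\mathring u)\le7\sqrt{V\log(1+T)}+6DG\big(1+\log(1+T)\big)^2.$$

*Proof.* Since $\|y_t\|\le1/2$, the wealth $M_t=M_{t-1}(1+\langle\hat g_t,y_{t-1}\rangle)$ stays positive. Hence $R_T^{\mathcal A}(0)=M_0-M_T\le D$. By (5), we also have $M_t\le D(1+T)$.

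The point $y_t$ maximizes $F_t(y)=\langle\hat g_{1:t},y\rangle-2\alpha_{0:t}\|y\|^2$ over $\|y\|\le1/2$. Write $h_t=F_t(y_t)$, so that $h_0=0$, and let $\delta_t=y_t-y_{t-1}$. Optimality gives $\langle\nabla F_{t-1}(y_{t-1}),\delta_t\rangle\le0$. Expanding $F_t$ about $y_{t-1}$ then yields

$$\begin{aligned}
h_t-h_{t-1}&\le\langle\hat g_t,y_{t-1}\rangle-2\alpha_t\|y_{t-1}\|^2+\langle\hat g_t-4\alpha_ty_{t-1},\delta_t\rangle-2\alpha_{0:t}\|\delta_t\|^2\\
&\le\log\frac{M_t}{M_{t-1}}-\alpha_t\|y_{t-1}\|^2+\frac98p_t.
\end{aligned}$$

The second line uses $\|\hat g_t-4\alpha_ty_{t-1}\|\le3\sqrt{\alpha_t}$ and the inequality $s-s^2\le\log(1+s)$ for $|s|\le1/2$. Summing, we get for every $t\le T$

$$h_t+\sum_{i=1}^t\alpha_i\|y_{i-1}\|^2\le\Lambda:=3\log(1+T).\tag{12}$$

If $\|\hat g_{1:t}\|\le2\alpha_{0:t}$, then $\hat g_{1:t}=4\alpha_{0:t}y_t$ and $h_t=2\alpha_{0:t}\|y_t\|^2$. Otherwise $\|y_t\|=1/2$ and $2h_t=\|\hat g_{1:t}\|-\alpha_{0:t}$. In both cases,

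$$\alpha_{0:t}\|y_t\|^2\le h_t,\qquad\|\hat g_{1:t}\|\le2h_t+4\alpha_{0:t}\|y_t\|.$$

Completing the square gives $f_t(x)\le2\Lambda D+4\alpha_{0:t}\|y_t\|^2/\eta$ whenever $\|x\|\le D$. Insert this into (9) and use $p_t\alpha_{0:t-1}\le\alpha_t$:

$$R_T(\mathring u)\le\eta V+D(1+2\Lambda)(1+L)+\frac4\eta\left(h_T+\sum_{t=1}^T\alpha_t\|y_{t-1}\|^2\right).$$

By (12), the last term is at most $4\Lambda/\eta$. The infimum over $\eta$ gives $R_T(\mathring u)\le4\sqrt{\Lambda V}+D(1+2\Lambda)(1+L)$. The claim follows from $L\le\log(1+T)$ and $4\sqrt3<7$, after undoing the scaling. $\square$
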